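# Size-Independent Stability and Locality of Controllability Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volumetric controllability score (VCS) and the average energy controllability score (AECS) are unique for almost all terminal times. Uniqueness does not tell us whether the scores of a large network can be reproduced from inexact computations or imperfect data. We prove an error bound whose constants do not depend on the number of nodes. Suppose that the system matrix has norm at most one and the terminal time $T$ lies in a bounded interval $(0,K]$. Then the $\ell_1$ distance from any allocation to the score is at most $\kappa(T)$ times a power of its efficiency loss, where the exponent and a bound on $\int_0^K\kappa$ depend only on $K$. No stability, symmetry or sparsity is assumed. For Metzler matrices, including directed Laplacian dynamics, $\kappa$ itself is bounded in terms of $K$. Under the same normalization, the scores are robust to changes at a small fraction of the nodes, are approximately determined by neighborhoods of bounded radius, and can be approximated with a size-independent number of matrix–vector products. Their distributions converge along locally convergent network sequences. These conclusions hold on average over $T$, and at each $T$ in the Metzler case. We also show that, for general matrices, the error of local approximations can decay no faster than a power of the radius.

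**Index Terms.** Centrality, controllability scores, error bounds, large-scale networks, local weak convergence.

## I. Introduction

A centrality measure is useful for a large network only if it survives the errors with which the network is measured and the measure is computed. We study this requirement for the controllability scores of the linear network system

$$\dot x(t)=Ax(t),\qquad A=(a_{ij})\in\mathbb R^{n\times n}. \tag{1}$$

Sato and Terasaki [1] defined VCS and AECS as the distributions of a unit input budget over the nodes that maximize the reachable volume and minimize the average control energy. Sato and Kawamura [2] proved that both are unique for every $A$ and almost every terminal time $T$, and applied them to brain networks. They sought uniqueness in order to make the scores interpretable, comparable and reproducible.

These aims need more than uniqueness. The proof in [2] shows that an $n\times n$ determinant is a nonzero analytic function of $T$. It leaves open that, as $n$ grows, the objective becomes nearly flat at most terminal times, so that almost equally good allocations rank the nodes quite differently. Yamada and Sato [3] recently proved local Lipschitz continuity of infinite-horizon scores for Hurwitz matrices. Their constants depend on the reference matrix, and they leave finite horizons and non-Hurwitz dynamics for future work.

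We show that this degeneration does not occur when $\|A\|\le1$ and $T\le K$. All constants below depend only on $K$, and score errors are measured in $\ell_1$. Our contributions are the following.

- We prove a Hölder error bound for VCS and AECS whose condition number has a bounded integral over $T$, uniformly over networks of all sizes. For Metzler matrices the condition number is bounded at every $T\le K$ (Theorem 1).
- With the same condition number, we bound the change of the scores by a power of the change of $A$ per node (Theorem 2).
- With the same condition number, we approximate the scores by local rules, and by an algorithm whose number of matrix–vector products is independent of $n$ (Theorem 3). The score distributions of locally convergent networks therefore have a limit, in the mean over $T$ (Corollary 1).
- For $K\ge7$, we show that every local rule of radius $r$ fails on some network of degree three, for a set of terminal times whose measure is at least an inverse power of $r$ (Theorem 4). In general, then, exceptional terminal times cannot be avoided and locality is not exponential.

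The main step is a dimension-free inverse estimate for the map from input weights to Gramians. We replace the single determinant of [2] by one entire function for each pair of nodes. A small Gramian makes all these functions small at $T,2T,3T,\ldots$, which for most $T$ forces their derivatives at zero to be small.

Section II reviews the scores and earlier results. Section III proves the error bound and its consequences. Section IV gives the lower bound, and Section V concludes.

*Notation:* $\|Y\|$ is the operator norm, and $\|x\|_1=\sum_i|x_i|$. For an $n\times n$ matrix $Y$, put

$$\tau(Y)=\tfrac1n\operatorname{tr}Y,\qquad |Y|_1=\tau\big((Y^\top Y)^{1/2}\big),\qquad |Y|_2=\tau(Y^\top Y)^{1/2}.$$

For vectors, $|x|_s=|\operatorname{diag}(x)|_s$. We use the standard inequalities $|\tau(Y)|\le|Y|_1\le|Y|_2$, $|Y|_2^2\le\|Y\||Y|_1$, $|PYQ|_1\le\|P\||Y|_1\|Q\|$ and $|PQ|_1\le|P|_2|Q|_2$. The semidefinite order is $\preceq$, whereas $\le$, $\operatorname{abs}(\cdot)$ and the positive part $(\cdot)_+$ act entrywise. For a nonzero $q\ge0$, we write $q^\circ=q/\|q\|_1$. A matrix is Metzler if its off-diagonal entries are nonnegative.

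## II. Preliminaries

### A. VCS and AECS

Let $E(t)=e^{At}$. Adding the input term $\operatorname{diag}(\sqrt{p_1},\ldots,\sqrt{p_n})u(t)$ to (1) gives the controllability Gramian

$$W(p,T)=\int_0^TE(t)\operatorname{diag}(p)E(t)^\top dt.$$

The finite-time controllability scoring problem is

$$\begin{aligned}&\text{minimize}&&f_T(p)=-\log\det W(p,T)\quad\text{or}\quad g_T(p)=\operatorname{tr}\big(W(p,T)^{-1}\big)\\&\text{subject to}&&p\ge0,\quad \textstyle\sum_ip_i=1,\quad W(p,T)\succ O.\end{aligned} \tag{2}$$

An optimal solution is a VCS for $f_T$ and an AECS for $g_T$. Every result below applies to both. The *loss* of a feasible $p$ is

$$\ell_T(p)=\frac{f_T(p)-\min f_T}{n}\qquad\text{or}\qquad \ell_T(p)=\log\frac{g_T(p)}{\min g_T}.$$

Under the correspondence with optimal experimental design [4], $e^{-\ell_T(p)}$ is the usual D- or A-efficiency.

Replacing $(A,T)$ by $(A/s,sT)$ with $s>0$ changes neither the scores nor the loss. We therefore fix $K\ge1$ and assume throughout that

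$$\|A\|\le1,\qquad 0<T\le K. \tag{3}$$

The letters $C,c$ denote positive constants that depend only on $K$ and may change from line to line.

### B. Existing results

The following is proved in [2, Theorems 1 and 3].

**Proposition 1.** *For every $A$, problem (2) has a unique optimal solution for almost every $T>0$. If $A$ is skew-symmetric, then $\mathbf1/n$ is optimal for every $T>0$.*

Uniqueness can fail for a two-node oscillator [1, Section IV]. Umezu and Sato [5] give spectral conditions for uniqueness and treat the limit $T\to\infty$. Sato [6] bounds the loss in the objective caused by a surrogate Gramian. The projected gradient method of [1] takes $O(n^3)$ operations per iteration, and its convergence rate in [2] depends on curvature constants of the given instance.

Locality has been studied in neighboring problems. Duan, Nishikawa and Motter [7] use spatial decay of Gramians for driver placement. Decay of sensitivity in optimization on graphs is proved in [8], [9] under uniform curvature or regularity assumptions. Such assumptions cannot be taken for granted in (2), as the oscillator shows. Garavaglia, van der Hofstad and Litvak [10] obtain a large-network limit for PageRank from finite-radius approximations, and Corollary 1 follows their strategy.

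### C. Limitations of existing results and objectives of this paper

These results leave three questions open.

1. Are nearly optimal allocations close to the score, uniformly in the network size?
2. Can errors at a vanishing fraction of the nodes change the scores throughout the network?
3. How much of the network is needed to determine the score of a typical node?

We answer them under (3).

## III. Analyses

### A. A size-independent error bound

**Theorem 1.** *For every $K\ge1$ there are $C>0$ and $\alpha\in(0,1)$ with the following property. For every $n$ and every $A\in\mathbb R^{n\times n}$ with $\|A\|\le1$, there is a measurable function $\kappa_A:(0,K]\to[1,\infty]$ with*

$$\int_0^K\kappa_A(T)\,dT\le C$$

*such that, whenever $\kappa_A(T)<\infty$, problem (2) has a unique optimal solution $p^*$ and every feasible $p$ satisfies*

$$\|p-p^*\|_1\le\kappa_A(T)\,\ell_T(p)^\alpha. \tag{4}$$

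*If $A$ is also Metzler, one may take $\kappa_A$ to be a constant depending only on $K$, and $\alpha=1/84$.*

In particular, $\kappa_A\le C/\varepsilon$ outside a set of terminal times of measure at most $\varepsilon$. By rescaling and letting $K$ grow, Theorem 1 recovers the uniqueness statement of Proposition 1.

The proof has three parts.

#### 1) Sampling entire functions

When $0<\rho\le1/2$, constant factors can be absorbed into powers of $\rho$, and we do so without comment. The first lemma adapts the classical minimum modulus argument [11] to arithmetic progressions. Its point is that the exponent of $\rho$ does not depend on $M$.

**Lemma 1.** *Let $M\ge1$ be an integer and $0<\rho\le1/2$. Let $F$ be entire, with $|F(z)|\le2e^{6|z|}$ and $\max_{|z|\le1}|F|\ge e^{-M}$. Then, for all $T\in[1/5,K]$ outside a set of measure at most $CM^2\rho$,*

$$\max_{1\le m\le M}|F(mT)|\ge e^{-CM}\rho^C.$$

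*Proof.* Choose $|z_0|\le1$ with $|F(z_0)|\ge e^{-M}$, and put $R=MK+1$. Let $z_1,\ldots,z_N$ be the zeros of $F$ in $|z-z_0|\le2R$, with multiplicity. Jensen's formula on the circle of radius $4R$ about $z_0$ gives $N\le CM$. Write

$$F(z)=F_1(z)\prod_{l=1}^N\frac{z-z_l}{R}.$$

On that circle, and hence inside it, $|F_1|\le e^{CM}$. Also $|F_1(z_0)|\ge2^{-N}e^{-M}$. Harnack's inequality for $CM-\log|F_1|$ on the disc of radius $2R$ gives $|F_1|\ge e^{-CM}$ on the disc of radius $R$. This disc contains $T,\ldots,MT$.

Exclude those $T$ for which $|mT-z_l|<\rho$ for some $m\le M$ and some $l$. Their measure is at most $2\rho NM$. For any other $T$, order $T,\ldots,MT$ by distance from $z_l$. The first distance is at least $\rho$, and the $(k+1)$st is at least $kT/2\ge k/10$. Hence

$$\prod_{m=1}^M\frac{|mT-z_l|}{R}\ge\frac{\rho\,(M-1)!}{(10R)^M}\ge\rho e^{-CM}.$$

It follows that $\prod_{m=1}^M|F(mT)|\ge e^{-CM^2}\rho^{CM}$. Take the $M$th root. ∎

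Next we treat a two-dimensional space of functions, with one exceptional set for the whole space. Fix $\theta=e^{-2K}/(6K)$.

**Lemma 2.** *Let $u,v$ be entire functions with real Taylor coefficients such that*

$$u(0)=v(0)=0,\qquad u^{(k)}(0)^2+v^{(k)}(0)^2\le4^k\quad(k\ge1). \tag{5}$$

*For each $0<\rho\le1/2$ there is a set $\mathcal Z$ of measure at most $\rho$ with the following property. If $T\in[1/5,K]\setminus\mathcal Z$ and $\chi=au+bv$, where $a,b$ are real, $a^2+b^2=1$ and $|\chi'(0)|\ge\theta$, then*

$$\max_{1\le m\le C\log(1/\rho)}|\chi(mT)|\ge\rho^C.$$

*Proof.* Rotating the pair $(u,v)$ preserves (5), so assume $v'(0)=0$. We may assume $|u'(0)|\ge\theta$, since otherwise no $\chi$ qualifies. Every qualifying $\chi$ has $|a|\ge\theta/2$. Both $|u(z)|$ and $|v(z)|$ are at most $e^{2|z|}$.

Cauchy's estimate gives $\max_{|z|\le1}|u|\ge\theta$. Apply Lemma 1 to $u$ with the constant $M_0=\lceil\log(1/\theta)\rceil$. Outside a set of measure $C\rho$, some $m\le M_0$ satisfies $|u(mT)|\ge\rho^{C_0}$, where $C_0$ depends only on $K$. Put $\sigma=\theta\rho^{C_0}/4$. If $|v|\le\sigma$ on $|z|\le M_0K$, then $|\chi(mT)|\ge\sigma$, which is a bound of the required form.

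Suppose instead that $\max_{|z|\le M_0K}|v|>\sigma$. Define

$$F(z)=u(z)v(2z)-u(2z)v(z),$$

so that $|F(z)|\le2e^{6|z|}$. Let $r=\theta/16$. Since $|u(z)-u'(0)z|\le4|z|^2$ for $|z|\le1/2$,

$$\theta|z|/2\le|u(z)|\le3|z|\qquad(|z|\le2r).$$

Thus $h=v/u$ is analytic on this disc, $h(0)=0$, and

$$F(z)=u(z)u(2z)\big(h(2z)-h(z)\big).$$

Passing from $h(z)$ to $h(2z)-h(z)$ multiplies the $k$th Taylor coefficient by $2^k-1\ge1$ for $k\ge1$. Parseval's identity on $|z|=r$ and Cauchy's formula therefore give

$$\max_{|z|=r}|F|\ge c\max_{|z|\le r/2}|v|\ge\rho^C.$$

The last inequality is Hadamard's three-circles theorem for $v$, with radii $r/2$, $M_0K$ and $2M_0K$.

Apply Lemma 1 to $F$ with $M=\lceil C\log(1/\rho)\rceil$. Outside a set of measure $C\rho\log^2(1/\rho)$, some $m\le M$ satisfies $|F(mT)|\ge\rho^C$. Now

$$aF(mT)=\chi(mT)v(2mT)-\chi(2mT)v(mT),$$

and both values of $v$ are bounded by $e^{4MK}\le\rho^{-C}$. Hence $|\chi(mT)|$ or $|\chi(2mT)|$ is at least $\rho^C$.

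In both cases the exceptional set is independent of $(a,b)$. Replacing $\rho$ by a sufficiently high fixed power of $\rho$ makes its measure at most $\rho$. ∎

#### 2) Recovering input weights from the Gramian

For $x\in\mathbb R^n$ of arbitrary signs, let

$$X=\operatorname{diag}(x),\qquad X(t)=E(t)XE(t)^\top,\qquad V(x)=\frac1T\int_0^TX(t)\,dt.$$

Then $|V(x)|_1\le e^{2K}|x|_1$ and $e^{-2K}I\preceq V(\mathbf1)\preceq e^{2K}I$. Define

$$G(t)=E(t)X-XE(-t)^\top=\big(X(t)-X\big)E(-t)^\top.$$

The implication from $V(x)=O$ to $G(T)=O$ is used in [1, Appendix C]. We use the additional fact that $G_{ij}$ involves only $x_i$ and $x_j$. Set

$$w_{ij}=\sum_{k\ge1}4^{-k}\big((A^k)_{ij}^2+(A^k)_{ji}^2\big),\qquad s_{ij}=\sqrt{w_{ij}(x_i^2+x_j^2)}.$$

The weights $w_{ij}$ are symmetric, and $\sum_jw_{ij}\le1$ because $\|A^k\|\le1$. If $s_{ij}=0$, then $G_{ij}\equiv0$. If $w_{ij}>0$, the functions

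$$u_{ij}(t)=\frac{E_{ij}(t)-I_{ij}}{\sqrt{w_{ij}}},\qquad v_{ij}(t)=\frac{E_{ji}(-t)-I_{ij}}{\sqrt{w_{ij}}}$$

satisfy (5) and do not depend on $x$. Moreover,

$$G_{ij}=\sqrt{w_{ij}}\,(x_ju_{ij}-x_iv_{ij}),\qquad |G_{ij}'(0)|\le2s_{ij},\qquad |G_{ij}(T)|\le e^{2K}s_{ij}. \tag{6}$$

Given $L\ge1$, call a pair $(i,j)$ *light* if $|x_i|,|x_j|\le L$, and *heavy* otherwise. Put

$$t_L(x)=\frac1n\sum_{|x_i|>L}|x_i|,\qquad R_L(x)=|V(x)|_1+\sqrt{L|V(x)|_1}.$$

**Lemma 3.**

*(a) If $|Y_{ij}|\le s_{ij}$ for all $i,j$, then $|Y|_1\le3|x|_1$. If $Y$ also vanishes on light pairs, then $|Y|_1\le3t_L(x)$.*

*(b) For every integer $m\ge1$,*

$$|G(mT)|_1\le e^{Cm}|V(x)|_1,\qquad \frac1n\sum_{(i,j)\ \mathrm{light}}G_{ij}(mT)^2\le e^{Cm}L|V(x)|_1.$$

*Proof.* (a) Assign entry $(i,j)$ to row $i$ if $|x_i|\ge|x_j|$, and to column $j$ otherwise. The entries assigned to row $i$ form a matrix of rank at most one and Frobenius norm at most $\sqrt2|x_i|$. The same holds for column $i$. Sum the trace norms of these matrices. Heavy entries are assigned only to indices with $|x_i|>L$.

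(b) We have $X(T)-X=T\big(AV(x)+V(x)A^\top\big)$ and

$$X(mT)-X=\sum_{l=0}^{m-1}E(lT)\big(X(T)-X\big)E(lT)^\top.$$

This proves the first bound. Let $\Pi$ be the coordinate projection onto $\{i:|x_i|\le L\}$. Then $\|\Pi G(mT)\Pi\|\le2e^{mK}L$, and $|Y|_2^2\le\|Y\||Y|_1$ gives the second bound. ∎

**Proposition 2.**

*(a) There is $D=D(K)\ge1$ such that the following holds. For each $A$ with $\|A\|\le1$ and each $0<\rho\le1/2$, there is a measurable $\beta_\rho:(0,K]\to[0,1]$ with $\int_0^K\beta_\rho\le\rho$ and*

$$|x|_1\le\rho^{-D}R_L(x)+C\,t_L(x)+CL\sqrt{\beta_\rho(T)}$$

*for all $T\in(0,K]$, $x\in\mathbb R^n$ and $L\ge1$.*

*(b) If $A$ is also Metzler, then $|x|_1\le C\big(R_L(x)+t_L(x)\big)$ for all such $T,x,L$.*

*Proof.* (a) For $w_{ij}>0$, let $\mathcal Z_{ij}$ be the set given by Lemma 2 for $u_{ij},v_{ij}$. Define

$$\beta_\rho(T)=\frac1n\sum_{(i,j):\,T\in\mathcal Z_{ij}}w_{ij}.$$

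Its integral is at most $\rho$.

If $T\le1/5$, then $|V(x)-X|_1\le(e^{2/5}-1)|x|_1\le|x|_1/2$, and the claim follows. Let $T>1/5$. From $X'(t)=E(t)G'(0)E(t)^\top$ we obtain

$$|x|_1\le|V(x)|_1+Ke^{2K}|G'(0)|_1. \tag{7}$$

Write $G'(0)=Y_1+Y_2+Y_3+Y_4$ by dividing its entries into four classes.

- $Y_1$ contains the heavy pairs. By (6) and Lemma 3(a), $|Y_1|_1\le6t_L(x)$.
- $Y_2$ contains the light pairs with $|G'_{ij}(0)|\le\theta s_{ij}$. By Lemma 3(a), $|Y_2|_1\le3\theta|x|_1$.
- $Y_3$ contains the remaining light pairs with $T\in\mathcal Z_{ij}$. By (6), $|Y_3|_2^2\le8L^2\beta_\rho(T)$.
- $Y_4$ contains all other pairs. Lemma 2 applies to $\chi=G_{ij}/s_{ij}$ and gives
$$|G'_{ij}(0)|\le2s_{ij}\le2\rho^{-C}\max_{m\le C\log(1/\rho)}|G_{ij}(mT)|.$$
Squaring, summing and using Lemma 3(b), we get $|Y_4|_2\le\rho^{-C}R_L(x)$.

Insert these bounds into (7). Since $3\theta Ke^{2K}=1/2$, the contribution of $Y_2$ is absorbed by the left side.

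(b) Let $P=A+I$. Then $P\ge0$, $\|P\|\le2$ and $E(t)=e^{-t}e^{Pt}$. For $0\le t\le T$, it follows that

$$E(t)\ge0,\qquad E_{ii}(t)\ge e^{-K},\qquad \operatorname{abs}\big(E(-T)\big)\le e^{2K}E(T). \tag{8}$$

Fix $t\in[0,T]$ and an integer $m\ge1$, to be chosen later. Put $\zeta=e^{-4K}/2$ and

$$\Phi=e^{t/m}E(-T+t/m)=e^Te^{-P(T-t/m)}.$$

Expand $\Phi-E(-T)$ in powers $P^k$. Let $P_1$ collect the terms with $k\le\zeta m$, and $P_2$ the others. Since $T^k-(T-t/m)^k\le T^k\min\{1,k/m\}$,

$$\operatorname{abs}(P_1)\le\zeta e^{2K}E(T),\qquad \|P_2\|\le\varepsilon_m:=e^K\sum_{k>\zeta m}\frac{(2K)^k}{k!}.$$

The definition of $G$ and (8) give

$$|(P_1X)_{ij}|\le\zeta e^{2K}|E_{ij}(T)x_j|\le\tfrac12|x_i|E_{ji}(T)+|G_{ij}(T)|.$$

We can therefore write $P_1X=XN_1+Y$, where $\operatorname{abs}(N_1)\le\frac12E(T)^\top$ and $\operatorname{abs}(Y)\le\operatorname{abs}(G(T))$. Because $E(-T)X=XE(T)^\top-G(T)^\top$,

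$$\Phi X=XN+\Xi,\qquad N=E(T)^\top+N_1,\qquad \Xi=-G(T)^\top+Y+P_2X.$$

Splitting $Y$ into light and heavy entries and using (6) and Lemma 3 yields

$$|\Xi|_1\le\xi:=C\big(R_L(x)+t_L(x)\big)+\varepsilon_m|x|_1.$$

Furthermore, $\frac12E(T)^\top\le N\le\frac32E(T)^\top$. Thus $N\ge0$, $N_{ii}\ge e^{-K}/2$, and $\|N\|,\|\Phi\|\le2e^K$. By telescoping,

$$|\Phi^mX-XN^m|_1\le m(2e^K)^m\xi.$$

Let $\Sigma=\operatorname{diag}(\operatorname{sgn}x_i)$. Since $N$ and $E(t)$ are nonnegative,

$$\tau\big(\Sigma XN^mE(t)^\top\big)\ge e^{-K}(2e^K)^{-m}|x|_1.$$

As $\Phi^mXE(t)^\top=e^tE(-mT)X(t)$, we conclude that

$$\tau\big(\Sigma E(-mT)X(t)\big)\ge e^{-2K}(2e^K)^{-m}|x|_1-e^Km(2e^K)^m\xi.$$

The right side does not depend on $t$. The average of the left side over $t\in[0,T]$ is at most $e^{mK}|V(x)|_1$. Hence

$$|x|_1\le C^m\big(R_L(x)+t_L(x)+\varepsilon_m|x|_1\big).$$

The sequence $\varepsilon_m$ decays faster than every exponential. Choose $m=m(K)$ with $C^m\varepsilon_m\le1/2$. ∎

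#### 3) Nearly optimal allocations

We replace the budget constraint by a penalty. Let $\phi(s)=-\log s$ for VCS and $\phi(s)=1/s$ for AECS. For $q\ge0$, define the convex function

$$H(q)=\tau\big(\phi(V(q))\big)+|q|_1,$$

with $H(q)=\infty$ if $V(q)$ is singular. We have $H(\mathbf1)\le C$, and Jensen's inequality gives $H(q)\ge\phi(e^{2K}|q|_1)+|q|_1$. Since $H$ is lower semicontinuous, it attains its minimum. With $\gamma(q)=H(q)-\min H$,

$$\gamma(q)\le1\quad\Longrightarrow\quad c\le|q|_1\le C. \tag{9}$$

For feasible $p$, the minimum of $H(snp)$ over $s>0$ equals $f_T(p)/n+\log(T/n)+1$ for VCS and $2\sqrt{Tg_T(p)}/n$ for AECS. Thus the optimal solutions of (2) are exactly the vectors $q^\circ$ with $\gamma(q)=0$. Also, if $\ell_T(p)\le1$, then $p=q^\circ$ for some $q$ with $\gamma(q)\le C\ell_T(p)$.

The next lemma shows that very large and very small weights matter little.

**Lemma 4.** *Let $0<\eta\le1$, and let $\tilde q$ be the coordinatewise projection of $q$ onto $Q_\eta=[\eta,\eta^{-5}]^n$. If $\gamma(q)\le\delta\le1$, then*

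$$\gamma(\tilde q)+|q-\tilde q|_1\le\delta+C\eta.$$

*In particular, $|(q-L\mathbf1)_+|_1\le\delta+CL^{-1/5}$ for $L\ge1$.*

*Proof.* Put $y=(q-\eta^{-5}\mathbf1)_+$ and $R=V(y)$. Then $R=\mathcal C\mathcal C^*$, where $\mathcal C:L^2([0,1];\mathbb R^n)\to\mathbb R^n$ is given by

$$\mathcal Cu=\sum_{k\ge0}\frac{(TA)^k}{k!}\operatorname{diag}(y)^{1/2}\int_0^1s^ku(s)\,ds.$$

The trace norm of $\mathcal C$ is at most $e^K\sum_i\sqrt{y_i}$, and $\sqrt{y_i}\le\eta^{5/2}q_i$. By (9), $\tau(R^{1/2})\le C\eta^{5/2}$.

Let $U=V(\tilde q)\succeq c\eta I$ and $Z=U^{-1/2}RU^{-1/2}$. Then

$$\tau(Z^{1/2})=|U^{-1/2}R^{1/2}|_1\le C\eta^2.$$

The difference $\tau(\phi(U))-\tau(\phi(U+R))$ equals $\tau(\log(I+Z))$ for VCS and $\tau(U^{-1}Z(I+Z)^{-1})$ for AECS. Both $\log(1+s)$ and $s/(1+s)$ are at most $\sqrt s$, so this difference is at most $C\eta$.

Finally, $V(q)\preceq U+R$ and $|\tilde q|_1\le|q|_1-|y|_1+\eta$. Hence $H(\tilde q)+|y|_1\le H(q)+C\eta$. Since $|q-\tilde q|_1\le|y|_1+\eta$, the lemma follows. ∎

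**Lemma 5.** *Let $0<\delta\le1$, $\gamma(q),\gamma(q')\le\delta$ and $x=q-q'$. Then*

$$|V(x)|_1\le C\delta^{1/12},\qquad t_L(x)\le C(\delta+L^{-1/5})\quad(L\ge2).$$

*Proof.* Put $\bar q=(q+q')/2$, $U=V(\bar q)$ and $Z=\frac12U^{-1/2}V(x)U^{-1/2}$. The matrices $V(q),V(q')$ equal $U^{1/2}(I\pm Z)U^{1/2}$, so $\|Z\|<1$. The number $\frac12(H(q)+H(q'))-H(\bar q)$ is at most $\delta$. For VCS and AECS, respectively, it equals

$$-\tfrac12\tau\big(\log(I-Z^2)\big)\ge\tfrac12|Z|_2^2,\qquad \tau\big(U^{-1}Z^2(I-Z^2)^{-1}\big)\ge|U^{-1/2}Z|_2^2.$$

Since $|U^{1/2}|_2\le C$, both cases give $|Z|_1\le C\sqrt\delta$.

For $S\ge1$, we have $U\preceq e^{2K}SI+V((\bar q-S\mathbf1)_+)$. Split $Z$ into its positive and negative spectral parts, and apply Lemma 4 to $\bar q$. This gives

$$|V(x)|_1\le2\tau\big(U(Z^2)^{1/2}\big)\le C\big(S\sqrt\delta+\delta+S^{-1/5}\big).$$

Take $S=\delta^{-5/12}$ to obtain the first claim. If $|x_i|>L$, then $|x_i|\le2(q_i-L/2)_++2(q_i'-L/2)_+$, so Lemma 4 also gives the second. ∎

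*Proof of Theorem 1.* Let $d(\delta,T)$ be the $|\cdot|_1$-diameter of $\{q:\gamma(q)\le\delta\}$. For $k\ge1$, put $\rho_k=2^{-k}$ and $\delta_k=\rho_k^{24(D+1)}$. Proposition 2(a) and Lemma 5, with $L=2\rho_k^{-1/4}$, give

$$d(\delta_k,T)\le Cb_k(T),\qquad b_k(T):=\rho_k^{1/20}+\rho_k^{-1/4}\sqrt{\beta_{\rho_k}(T)}.$$

By the Cauchy–Schwarz inequality, $\int_0^Kb_k\le C\rho_k^{1/20}$. Therefore

$$\kappa_0(T)=1+\sum_{k\ge1}\rho_k^{-1/40}b_k(T)$$

has integral at most $C$. Let $\alpha=1/(960(D+1))$, so that $\delta_k^\alpha=\rho_k^{1/40}$. Monotonicity in $\delta$ gives

$$d(\delta,T)\le C\kappa_0(T)\delta^\alpha\qquad(0<\delta\le\delta_1). \tag{10}$$

If $A$ is Metzler, Proposition 2(b) and Lemma 5, with $L=2\delta^{-5/84}$, give (10) with $\kappa_0=1$ and $\alpha=1/84$.

Suppose that $\kappa_0(T)<\infty$. By (10), $H$ has a unique minimizer $q^*$, so $p^*=(q^*)^\circ$ is unique. We also have

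$$\|q^\circ-p^*\|_1\le\min\big\{2,\ 2|q-q^*|_1/|q^*|_1\big\}.$$

Together with (9) and (10), this shows that, for a sufficiently large constant multiple $\kappa_A$ of $\kappa_0$,

$$\|q^\circ-p^*\|_1\le\kappa_A(T)\gamma(q)^\alpha\qquad\text{whenever }H(q)<\infty. \tag{11}$$

If $\ell_T(p)\le1$, choose $q$ with $q^\circ=p$ and $\gamma(q)\le C\ell_T(p)$. Otherwise use $\|p-p^*\|_1\le2$. Enlarging the constant multiple once more proves (4). ∎

From now on, $\kappa_A$ and $\alpha$ are those constructed in this proof.

### B. Robustness to errors in the network

**Theorem 2.** *Let $(A,T)$ and $(B,T')$ satisfy (3), with $A$ and $B$ of the same size and $\kappa_A(T)<\infty$. Let $p^*$ be the score for $(A,T)$, and let $p'$ be any optimal solution for $(B,T')$. Then*

$$\|p'-p^*\|_1\le C\kappa_A(T)\,|TA-T'B|_1^{\alpha/8}.$$

*Proof.* Let $\sigma=|TA-T'B|_1$. The cases $\sigma=0$ and $\sigma>1$ are immediate, so assume $0<\sigma\le1$ and put $\eta=\sigma^{1/8}$. Write $V_B,H_B$ for the functions belonging to $(B,T')$.

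Duhamel's formula gives $|e^{sTA}-e^{sT'B}|_1\le e^K\sigma$ for $0\le s\le1$. On $Q_\eta$, it follows that $|V(q)-V_B(q)|_1\le C\eta^{-5}\sigma$. Both matrices dominate $c\eta I$. Differentiating along the segment between them gives

$$|H(q)-H_B(q)|\le C\eta^{-7}\sigma=C\eta\qquad(q\in Q_\eta).$$

Let $q,q'$ minimize $H,H_B$, with $(q')^\circ=p'$. By Lemma 4,

$$H(\tilde q')\le\min H_B+C\eta\le H_B(\tilde q)+C\eta\le\min H+C\eta.$$

Consequently, without any assumption on $\kappa_A$,

$$\gamma(\tilde q')+|q'-\tilde q'|_1\le C\sigma^{1/8}. \tag{12}$$

Apply (11) to $\tilde q'$, and use (9) to compare the normalizations of $q'$ and $\tilde q'$. ∎

If $A$ and $B$ differ in at most $\varepsilon n$ rows, then $|A-B|_1\le2\varepsilon$. In general, $|A-B|_1\le\|A-B\|_{\mathrm F}/\sqrt n$. Theorem 2 thus covers both noise in all weights and adversarial rewiring at a small fraction of the nodes, as long as the norm bound is kept.

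### C. Locality and computation

Join $i$ and $j$ by an undirected edge when $a_{ij}\ne0$ or $a_{ji}\ne0$. The *$r$-neighborhood* of $i$ is the subgraph induced by the nodes within distance $r$, rooted at $i$ and marked with the entries of $A$. A *local rule of radius $r$* is a measurable function that assigns a number $\psi_i>0$ to $T$ and the isomorphism class of this neighborhood. Its output is the allocation $\psi^\circ$.

**Theorem 3.** *For $0<\eta\le1/2$ there is an integer $r\le\eta^{-C}$ such that the following hold whenever (3) is satisfied and $\kappa_A(T)<\infty$.*

*(a) A randomized algorithm with at most $r$ products of $A$ or $A^\top$ with a vector, and $O(rn)$ further arithmetic operations, returns an allocation $\hat p$ with*

$$\mathbb E\|\hat p-p^*\|_1\le C\kappa_A(T)\eta^\alpha.$$

*(b) A local rule of radius $r$, chosen independently of $n$ and $A$, satisfies*

$$\|\psi^\circ-p^*\|_1\le C\kappa_A(T)\eta^\alpha.$$

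*This rule takes values in $[\eta,\eta^{-5}]$ and is continuous in the marks.*

*Proof.* We combine averaged stochastic gradient descent [12] with the random-sign estimator of a matrix diagonal [13]. For the inner product $x^\top y/n$, the gradient of $H$ has entries $1-\Gamma(q)_{ii}$, where

$$\Gamma(q)=\frac1T\int_0^TE(t)^\top V(q)^{-\nu}E(t)\,dt.$$

Here $\nu=1$ for VCS and $\nu=2$ for AECS. On $Q_\eta$, we have $\|\Gamma(q)\|\le C\eta^{-2}$.

Replace $E$ by its Taylor polynomial of degree $N$, both in this formula and in $V$. Call the resulting Gramian $\hat V$, and replace its inverse by

$$\lambda^{-1}\sum_{l=0}^N(I-\hat V/\lambda)^l,\qquad \lambda=2e^{2K}\eta^{-5}.$$

This defines $\hat\Gamma(q)$. The Taylor error is at most $e^KK^{N+1}/(N+1)!$. Once this is small enough that $\hat V\succeq c\eta I$, the error of the inverse is at most $C\eta^{-1}(1-c\eta^6)^N$. Hence some $N$ with $\eta^{-16}\le N\le\eta^{-C}$ gives $\|\hat\Gamma-\Gamma\|\le\eta^6$ on $Q_\eta$.

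All time integrals are now integrals of monomials. Thus $\hat\Gamma(q)$ can be applied to a vector with $N^{O(1)}$ products with $A$ or $A^\top$ and $N^{O(1)}$ coordinatewise vector operations.

Start from $q^{(0)}=\mathbf1$. Draw vectors $z^{(k)}$ of independent uniform signs, and iterate

$$q^{(k+1)}=\Pi_{Q_\eta}\big(q^{(k)}-\eta^5\xi^{(k)}\big),\qquad \xi^{(k)}=\mathbf1-\operatorname{diag}(z^{(k)})\hat\Gamma(q^{(k)})z^{(k)},$$

where $\Pi_{Q_\eta}$ is the coordinatewise projection. We have $|\xi^{(k)}|_2\le C\eta^{-2}$. The conditional mean of $\xi^{(k)}$ differs from the gradient by at most $\eta^6$ in each entry. For $y\in Q_\eta$, convexity and nonexpansiveness of the projection give

$$\mathbb E|q^{(k+1)}-y|_2^2\le\mathbb E|q^{(k)}-y|_2^2-2\eta^5\,\mathbb E\big(H(q^{(k)})-H(y)\big)+C\eta^6.$$

Take $y=\Pi_{Q_\eta}q^*$ and sum over $0\le k<N$. By Lemma 4, the average $\bar q$ of these iterates satisfies

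$$\mathbb E\gamma(\bar q)\le\frac{\eta^{-15}}{2N}+C\eta\le C\eta.$$

With $\hat p=\bar q^{\,\circ}$ and $r=N^{O(1)}$, part (a) follows from (11) and Jensen's inequality.

For (b), set $\psi=\mathbb E\bar q$. Convexity gives $\gamma(\psi)\le C\eta$, so (11) gives the error bound. Each product with $A$ or $A^\top$ passes information across one edge, and all other operations are coordinatewise. Thus $\bar q_i$ is a continuous function of the marks in the $r$-neighborhood of $i$, for each choice of the signs there. Averaging over these signs gives the required rule. ∎

For fixed $K$ and fixed accuracy, the running time is therefore linear in the number of nodes and edges. Here accuracy is averaged over $T$ for general matrices, and holds at each $T$ for Metzler matrices.

### D. The large-network limit

A sequence of networks *converges locally weakly* [14] if, for every $r$, the $r$-neighborhood of a uniformly random node converges in distribution. Convergence of marked neighborhoods means that the finite rooted graphs eventually coincide and their marks converge. Let $d_{\mathrm W}$ denote the Wasserstein-1 distance.

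**Corollary 1.** *Let $A_k$ be a locally weakly convergent sequence of networks with $n_k$ nodes and $\|A_k\|\le1$. Let $\mu_{k,T}$ be the empirical distribution of the rescaled scores $n_kp_i^*$. There are probability measures $\mu_T$ such that*

$$\int_0^Kd_{\mathrm W}(\mu_{k,T},\mu_T)\,dT\to0.$$

*For almost every $T$, the measure $\mu_T$ is determined by the local limit. If all $A_k$ are Metzler, then $\mu_{k,T}$ converges in $d_{\mathrm W}$ for every $T\in(0,K]$.*

*Proof.* By Theorem 2, the score is continuous in $T$ on the set where $\kappa_{A_k}$ is finite, so $\mu_{k,T}$ is measurable in $T$. Fix $\eta$, and let $\nu_{k,T}$ be the empirical distribution of $\psi_i/|\psi|_1$ for the rule in Theorem 3(b). That rule is continuous, bounded and bounded away from zero. Hence $\nu_{k,T}$ converges in $d_{\mathrm W}$ for each $T$. Moreover,

$$d_{\mathrm W}(\mu_{k,T},\nu_{k,T})\le C\kappa_{A_k}(T)\eta^\alpha.$$

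All these measures have mean one on $[0,\infty)$, so their distances are at most two. Dominated convergence and Theorem 1 give

$$\limsup_{k,l\to\infty}\int_0^Kd_{\mathrm W}(\mu_{k,T},\mu_{l,T})\,dT\le C\eta^\alpha.$$

Let $\eta\to0$ and use completeness of the integrated Wasserstein metric. Interleaving two sequences with the same local limit shows that their limiting distributions agree. In the Metzler case, the same argument applies at each fixed $T$. ∎

## IV. An Oscillator Network with Long-Range Dependence

Theorems 1 and 3 give local rules whose error, integrated over $T$, is at most $Cr^{-c}$. We now show that a power law is the best possible in general. The construction couples copies of the oscillator of [1] in a ring.

**Theorem 4.** *Let $K\ge7$ and $r\ge2$, and fix either score. For every local rule of radius $r$, there is a network of maximum degree three with $\|A\|\le1$ that has the following property. For a set of $T\in(0,K]$ of measure at least $r^{-C}$, the output of the rule is at $\ell_1$ distance more than $1/10$ from every optimal solution of (2).*

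*Proof.* Let $m=100r$ and $n=2m$, and let $S$ be the cyclic shift on $\mathbb R^m$. Consider

$$A=\frac12\bigoplus_{k=1}^mJ(b_k)+\frac1{100}(S-S^\top)\otimes I_2,\qquad J(b)=\begin{pmatrix}0&-b\\1/b&0\end{pmatrix}.$$

There are $m$ cells, each with one node in layer 1 and one in layer 2. For a small $\varepsilon\in(0,1/4]$, define four matrices, all of norm at most one:

- $A_0$ has all $b_k=1$;
- $A_+$ and $A_-$ have all $b_k=1+\varepsilon$ and all $b_k=1-\varepsilon$, respectively;
- $A_{\rm mix}$ has $b_k=1+\varepsilon$ on one half of the ring and $b_k=1-\varepsilon$ on the other.

*Scores of $A_\pm$.* Let $U_1(T),U_2(T)$ be the single-node Gramians of $J(b)/2$, where $b=1\pm\varepsilon$. Direct integration gives

$$U_1(2\pi)=\pi\operatorname{diag}(1,b^{-2}),\qquad U_2(2\pi)=b^2U_1(2\pi).$$

Hence $\pm(U_2(T)-U_1(T))\succ O$ when $|T-2\pi|\le c\varepsilon$. Fix such a $T$.

The two summands of $A_\pm$ commute, and the second is skew-symmetric. Spreading masses $y_1,y_2$ uniformly over the layers therefore gives the Gramian $m^{-1}I_m\otimes(y_1U_1+y_2U_2)$. Averaging an optimal solution over rotations preserves optimality and the mass of each layer. Thus every optimal solution is supported on layer 2 for $A_+$, and on layer 1 for $A_-$.

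*Scores of $A_{\rm mix}$.* For $(A_0,2\pi)$, we have $V(\mathbf1)=I$, and Proposition 1 shows that $\mathbf1$ minimizes $H$. Let $q$ minimize the penalized objective of $(A_{\rm mix},T)$. By (12), $q$ is within $C\varepsilon^{1/8}$ in $|\cdot|_1$ of a vector $\tilde q$ with $\gamma(\tilde q)\le C\varepsilon^{1/8}$ for $(A_0,2\pi)$. Apply Lemmas 5 and 3(b) to this system with $x=\tilde q-\mathbf1$. They give

$$|G(2\pi)|_1\le C\varepsilon^{1/96}.$$

Since $A_0$ is skew-symmetric, $G_{ij}(2\pi)=E_{ij}(2\pi)(x_j-x_i)$. Also $E(2\pi)=-e^{\pi(S-S^\top)/50}\otimes I_2$. For neighbors $i,j$ in the same layer,

$$|E_{ij}(2\pi)|\ge\frac{\pi}{50}-\Big(e^{\pi/25}-1-\frac\pi{25}\Big)>\frac1{20}.$$

Every entry of $G(2\pi)$ is at most $n|G(2\pi)|_1$ in absolute value. So $\tilde q$ varies by at most $Cn^2\varepsilon^{1/96}$ within each layer. Choose $\varepsilon=r^{-C}$ with $C$ large. Then, by (9), $q^\circ$ is within $1/100$ in $\ell_1$ of an allocation $\bar p$ that is constant on each layer.

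*Failure of the rule.* Suppose that, for both $A_+$ and $A_-$, the output is within $1/10$ of an optimal solution. One layer has $\bar p$-mass at least $1/2$. Assume it is layer 1; in the other case use $A_-$ in place of $A_+$ below.

In at least $48r$ cells of $A_{\rm mix}$, the $r$-neighborhoods are those of $A_+$. On these cells, let $P_a$ and $\hat P_a$ be the masses that $\bar p$ and the output $\psi^\circ$ give to layer $a$. Then $P_1\ge\max\{P_2,0.24\}$. On $A_+$ the rule is constant on each layer, so its accuracy there implies $\hat P_1\le\hat P_2/9$. Consequently,

$$\|\bar p-\psi^\circ\|_1\ge(P_1-\hat P_1)+\tfrac19(\hat P_2-P_2)\ge\tfrac89P_1>0.21.$$

The output for $A_{\rm mix}$ is thus farther than $1/10$ from every optimal solution.

At each $T$ with $|T-2\pi|\le c\varepsilon$, the rule therefore fails on one of $A_+$, $A_-$ and $A_{\rm mix}$. One of the three accounts for at least a third of this interval. ∎

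Combined with Theorem 3, this shows that $\kappa_A$ cannot be bounded in terms of $K$ alone for general matrices when $K\ge7$. This remains true after discarding a null set of terminal times for each network.

## V. Concluding Remarks

### A. Summary

For networks of bounded norm and bounded terminal times, VCS and AECS satisfy an error bound that does not deteriorate with the number of nodes. Although they are defined by a global optimization problem, they are robust to sparse errors, are approximately local, and have large-network limits. These statements hold on average over the terminal time for arbitrary matrices, and at each terminal time for Metzler matrices. The latter class contains the directed Laplacian model of brain networks in [2].

### B. Scope and open questions

The estimates concern typical nodes. An $\ell_1$ error of $\varepsilon^2$ means that all but $\varepsilon n$ scores are accurate to within $\varepsilon/n$, where $1/n$ is the mean score. We do not obtain this accuracy at every node.

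The constants grow rapidly with $K$, and the exponents are not optimized. The algorithm establishes a complexity bound and is not proposed as a practical method. Some dependence on $K$ is necessary even for Metzler matrices: in [5, Example 1], every allocation becomes optimal as $T\to\infty$.

It remains open whether the exponent in Theorem 1 can be chosen independently of $K$ for all matrices, and whether the operator norm bound can be relaxed to $\|A\|_{\mathrm F}^2\le n$. The latter would admit unnormalized networks with large hubs.

## References

[1] K. Sato and S. Terasaki, "Controllability scores for selecting control nodes of large-scale network systems," *IEEE Trans. Autom. Control*, 2024; arXiv:2205.03032.

[2] K. Sato and R. Kawamura, "Uniqueness analysis of controllability scores and their application to brain networks," *IEEE Trans. Control Netw. Syst.*; arXiv:2408.03023.

[3] R. Yamada and K. Sato, "Robustness of controllability scores for stable linear network systems," arXiv:2611.13645, 2026.

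[4] K. Sato, "Relationship between controllability scoring and optimal experimental design," arXiv:2602.11921, 2026.

[5] K. Umezu and K. Sato, "Infinite-horizon controllability scores for linear time-invariant systems," arXiv:2601.10260, 2026.

[6] K. Sato, "Controllability allocation scores for targeted network intervention," arXiv:2510.13354.

[7] C. Duan, T. Nishikawa, and A. E. Motter, "Prevalence and scalable control of localized networks," *Proc. Natl. Acad. Sci. USA*, vol. 119, 2022.

[8] P. Rebeschini and S. Tatikonda, "Locality in network optimization," *IEEE Trans. Control Netw. Syst.*, vol. 6, 2019.

[9] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optim.*, vol. 32, 2022.

[10] A. Garavaglia, R. van der Hofstad, and N. Litvak, "Local weak convergence for PageRank," *Ann. Appl. Probab.*, vol. 30, 2020.

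[11] B. Ya. Levin, *Lectures on Entire Functions*. American Mathematical Society, 1996.

[12] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, 2009.

[13] C. Bekas, E. Kokiopoulou, and Y. Saad, "An estimator for the diagonal of a matrix," *Appl. Numer. Math.*, vol. 57, 2007.

[14] I. Benjamini and O. Schramm, "Recurrence of distributional limits of finite planar graphs," *Electron. J. Probab.*, vol. 6, 2001.
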